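# One-Shot Federated Learning and the Spectrum of the Gradient Noise: A Rate–Distortion Law and Algorithms to Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot federated learning, each of $m$ machines observes $n$ random smooth convex losses on $\mathbb R^d$ and sends $B$ bits to a server, which estimates the minimizer of the expected loss. The optimal error is known to contain the factor $(mB)^{-1/d}$. We ask which dimension belongs in this exponent, and show that it is the dimension of the gradient noise. Suppose the gradient at the minimizer has covariance at most $\Sigma$, and let $D_\Sigma$ be Shannon's distortion–rate function of $\mathcal N(0,\Sigma)$. Then the optimal squared error is
$$\frac1n\Big[D_\Sigma\Big(\log\frac{mB}{d}\Big)+\frac{\operatorname{tr}\Sigma}{m}\Big].$$
This holds up to polylogarithmic changes in $m$ and $B$, constants that depend only on the condition number, and a term exponentially small in $n$. Noise of rank $k$ gives the exponent $1/k$ in every ambient dimension. For a power-law spectrum, the best possible gain from $m$ machines is a power of $\log m$. Under additional moment and convexity conditions, the bound is attained without knowing anything about $\Sigma$ except its trace.

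**Keywords:** Federated learning, one-shot learning, communication efficiency, rate–distortion theory, effective dimension.

## 1. Introduction

Federated systems train a model on data that remain on many devices. In the most economical protocols, each device transmits once and receives nothing. Salehkaleybar, Sharifnassab and Golestani (2021), hereafter SSG, studied such protocols for convex losses with Lipschitz gradients. In their model, $m$ machines each draw $n$ losses from an unknown distribution and send $B$ bits. A server then estimates the minimizer $\theta^*$ of the expected loss $F$.

For fixed $d$ and up to logarithms, SSG show that the optimal error is $n^{-1/2}(mB)^{-1/d}+(mn)^{-1/2}$. Their explanation of the first term is that the server must in effect learn $\nabla F$ throughout an $n^{-1/2}$-neighborhood of $\theta^*$.

That neighborhood arises because sampling noise hides $\theta^*$ from each machine, and the noise need not be equally strong in all directions. We therefore ask: *is the $d$ in the exponent the dimension of the parameter or of the noise, and what replaces the power law when the noise has a general covariance?* The losses remain arbitrary functions of all $d$ variables. Only the covariance of their gradients at the single point $\theta^*$ is restricted. Our answer has three parts.

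- For every covariance bound $\Sigma$, we prove a lower bound given by the Gaussian distortion–rate function at rate about $\log(mB/d)$. Its constant is absolute.
- We give a matching algorithm. Its constant is polynomial in the condition number and independent of $d$ and $\Sigma$.
- Under additional regularity, we attain the same bound when the eigenvectors and eigenvalues of $\Sigma$ are unknown.

### 1.1 Background

#### 1.1.1 Upper bounds

Averaging the local empirical minimizers has squared error $O(1/(mn)+1/n^2)$ when the Hessians are Lipschitz (Zhang et al., 2013). We do not make that assumption.

The multi-resolution estimator of SSG needs only Lipschitz gradients. It adds up gradient differences along nested grids, in the manner of multilevel Monte Carlo (Giles, 2008). The grids are $d$-dimensional whatever the noise is. The error bound also contains a factor $2^{d/2}$, whose removal SSG pose as an open problem. We keep their telescoping sum and dispense with the common grid.

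#### 1.1.2 Lower bounds

SSG hide bumps in a quadratic and move its minimizer with random linear terms. They then use rejection sampling to recover many bumps from one collection of messages. We borrow all three ideas. Sharifnassab et al. (2021) obtain the same exponent $1/d$ for non-convex losses.

The bound of SSG loses a factor $d^{2.5}\log^{2+3/d}(mn)$. We must avoid such losses, because for power-law spectra the entire benefit of federation is a power of $\log m$.

#### 1.1.3 Noise structure and rate–distortion theory

The variance of the gradient at the optimum is a standard parameter in stochastic approximation (Moulines and Bach, 2011; Stich, 2019). The noiseless case has been studied for federated optimization with many rounds (Novoselov et al., 2026).

Distortion–rate tradeoffs appear in distributed estimation of a Gaussian signal (for example, Zhu and Lafferty, 2018). There the rate is the number of transmitted bits. In our result it is the *logarithm* of that number.

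### 1.2 Our contributions

Let $N=mB/d$. Theorems 1–3 identify the communication term of the optimal squared error as $D_\Sigma(\log N)/n$. Table 1 evaluates it. The first row is the rate of SSG. To our knowledge the other rows, and the general law, are new.

| Eigenvalues of $\Sigma$ | Order of $D_\Sigma(\log N)$ |
|---|---|
| $1/d$, repeated $d$ times | $N^{-2/d}$ |
| $1/k$, repeated $k$ times, then $0$ | $N^{-2/k}$ |
| $e^{-j}$ | $\sqrt{\log N}\,e^{-2\sqrt{\log N}}$ |
| proportional to $j^{-\alpha}$, with $\alpha>1$ and trace $1$ | $(\log N)^{1-\alpha}$ |

*Table 1: Examples of the law. In the last two rows, $d$ is large compared with $\log N$.*

If $n$ and $B/d$ are at most polynomial in $m$, our bounds agree up to a constant factor in the last two rows, apart from a term exponentially small in $n$.

### 1.3 Outline

Section 2 defines the model and Section 3 states the lower bound. Section 4 presents the algorithm, and Section 5 treats unknown covariance. Section 6 lists what remains open. The proofs are in the appendices.

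## 2. Problem Definition

Let $P$ be a distribution over differentiable functions $f:\mathbb R^d\to\mathbb R$, let $F=\mathbb E f$, and let $\theta^*$ minimize $F$. Each of $m$ machines observes $n\ge3$ independent samples from $P$ and sends $B$ bits to the server, which outputs $\hat\theta$. The lower bound allows the machines to use different rules and shared randomness. Our algorithms use identical machines with private randomness.

Fix $\lambda\in(0,1/4]$ and a positive semidefinite matrix $\Sigma$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$ and $0<\operatorname{tr}\Sigma\le1$.

**Assumption 1 (Smoothness and convexity).** Each $f$ is convex and has a $1$-Lipschitz gradient. The function $F$ is $\lambda$-strongly convex, meaning that $F-\frac\lambda2\|\cdot\|^2$ is convex. Also $\|\theta^*\|\le1$.

**Assumption 2 (Noise at the optimum).** $\mathbb E[\nabla f(\theta^*)\nabla f(\theta^*)^T]\preceq\Sigma$.

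Let $\mathcal P(\Sigma)$ be the class of distributions satisfying both assumptions. SSG work on a cube with bounded gradients, which forces $\lambda\le d^{-1/2}$. We work on $\mathbb R^d$ so that dimension and conditioning can vary separately.

Logarithms are natural. For $R>0$, define the *water level* $\gamma$ and the *distortion* $D_\Sigma(R)$ by reverse water-filling (Cover and Thomas, 2006, Chapter 10):
$$R=\frac12\sum_{j:\,\sigma_j^2>\gamma}\log\frac{\sigma_j^2}{\gamma},\qquad D_\Sigma(R)=\sum_j\min(\gamma,\sigma_j^2).$$
For $R\le0$, put $\gamma=D_\Sigma(R)=\operatorname{tr}\Sigma$. The *effective dimension* at rate $R$ is $\kappa(R)=D_\Sigma(R)/\gamma$. Finally, set
$$N=\frac{mB}{d},\qquad L=\log\frac{3mnN}{\operatorname{tr}\Sigma},\qquad n_0=\lfloor n/3\rfloor\ge n/5 .$$

## 3. Main Lower Bound

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d,m,n,B,\Sigma$ and every estimator, some $P\in\mathcal P(\Sigma)$ gives*
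$$\|\hat\theta-\theta^*\|^2\ \ge\ \frac cn\Big[D_\Sigma\big(\log(N\log 8m)\big)+\frac{\operatorname{tr}\Sigma}{m}\Big]$$
*with probability at least $1/7$.*

The proof is in Appendix B. We place many bumps in the region where the noise can hide $\theta^*$. Each bump displaces the minimizer in a direction that takes many bits to describe. A machine cannot tell which bump matters, so the messages must describe a large share of them.

One family of bumps cannot capture a long tail of small eigenvalues. We use one family for each block of the tail. The leading coordinates then select which version of each family is in force.

The following informal reading of the theorem guides the algorithm.

**Insight 1.** *Until the centralized error is reached, the whole system is about as accurate as one machine that is allowed $mB/d$ guesses.*

## 4. The List-MRE Algorithm and its Error Upper Bound

We first make the notion of guessing precise.

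**Definition 1.** An *$(r,M,K,q)$-list rule* maps $n_0$ samples and private randomness to an ordered list of at most $M$ points, such that:

- every list point has at most $K$ list points, itself included, within distance $14r$;
- with probability at least $q$, some list point is within $r$ of $\theta^*$.

Let $r_l=2^{-l}C_0\sqrt{\operatorname{tr}\Sigma/n}$ for $l=0,\dots,t$, where $C_0\ge1$ is a constant. Suppose we have an $(r_l,M_l,K,q_l)$-list rule for each level $l$. We round each level-$l$ list as follows. Points outside the ball of radius $1+r_l$ about the origin are dropped, and the rest are moved to a fixed $r_l$-net of that ball.

Each machine splits its data into three parts of size $n_0$ and sends up to $J$ packets.

- **Lists.** It draws $l$ uniformly from $\{0,\dots,t\}$. It builds a level-$l$ list $X$ from the first part. If $l\ge1$, it builds a level-$(l-1)$ list $X'$ from the second part.
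- **Anchors.** It draws $\min(J,M_l)$ distinct positions uniformly from $\{1,\dots,M_l\}$. The points of $X$ in these positions are its anchors.
- **Packets.** Let $\hat F$ be the average loss of the third part. The packet of an anchor $x$ contains $l$, $x$, and the earlier points of $X$ within $8r_l$ of $x$. If $l=0$, it also contains $\nabla\hat F(x)$. If $l\ge1$, it contains, in order, the points $x'\in X'$ within $12r_l$ of $x$, each with the vector $\nabla\hat F(x)-\nabla\hat F(x')$.

For a point $\theta$, let $x_l(\theta)$ be the first point of a level-$l$ list within $4r_l$ of $\theta$, if there is one. A level-$l$ machine *answers* $\theta$ if $x_l(\theta)\in X$ is one of its anchors and, when $l\ge1$, $x_{l-1}(\theta)\in X'$ exists. The server can check this from the packet. The answer is
$$\nabla\hat F(x_l(\theta))-\nabla\hat F(x_{l-1}(\theta)),$$
with the second term omitted when $l=0$.

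The server takes the level-$t$ anchors from half of the machines as *candidates*. A candidate *qualifies* if the other half gives it at least $H_l=\lceil CL^34^{t-l}\rceil$ answers at every level $l$. For each qualified candidate $\theta$, the server forms a robust mean of the first $H_l$ answers at each level and adds these means to get $\hat g(\theta)$. It outputs the qualified candidate that minimizes
$$U(\theta)=\|\hat g(\theta)\|+11r_t ,$$
or $0$ if none qualifies.

Two machines may have no list point in common. The sum still telescopes in expectation, because $x_l(\theta)$ has the same distribution at the two levels where it appears.

**Proposition 1.** *Suppose $4^t\le m$ and $1\le J\le B/d$, and put $q_{-1}=1$. There are constants $C_2,C_3$, polynomial in $C_0$ and $1/\lambda$, such that a packet fits in $C_2KdL$ bits and the following holds. If*
$$m\,q_lq_{l-1}\min(1,J/M_l)\ \ge\ C_3L^44^{t-l}\qquad\text{for }l=0,\dots,t,\tag{1}$$
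*then $\|\hat\theta-\theta^*\|\le50r_t/\lambda$ with probability at least $0.99$.*

It remains to build short lists. The confidence region of a machine depends on the unknown loss and need not resemble an ellipsoid. We therefore guess the noisiest coordinates first, re-optimize over the others, and repeat.

Let $\rho=e^{-\lambda n/20}$. If every sample loss is known to be $\lambda$-strongly convex, let $\rho=0$ instead.

**Lemma 1.** *There are constants $C_0,C_1$, polynomial in $1/\lambda$, with the following property. If $R\ge0$ and $D_\Sigma(R)\ge\rho$, then $\mathcal P(\Sigma)$ has a $\big(C_0\sqrt{D_\Sigma(R)/n},\,M,\,K,\,1/2\big)$-list rule whenever*
$$M\ge C_1^{\kappa(R)}e^R\qquad\text{and}\qquad K\ge C_1^{\kappa(R)}.$$

**Theorem 2.** *There is a constant $C$, polynomial in $1/\lambda$ and independent of all other parameters, with the following property. If $B\ge CdL$, there is an estimator that satisfies, for every $P\in\mathcal P(\Sigma)$,*
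$$\|\hat\theta-\theta^*\|^2\ \le\ \frac Cn\Big[D_\Sigma\Big(\log\frac N{L^5}\Big)+\frac{L^4\operatorname{tr}\Sigma}{m}+\rho\Big]$$
*with probability at least $0.99$.*

The proofs are in Appendices C–E. For $\Sigma=I/d$, they use Assumption 2 only through $\mathbb E\|\nabla f(\theta^*)\|^2\le1$. In our setting, and apart from $\rho$, this gives the rate of SSG with no factor exponential in $d$.

## 5. Learning under Unknown Noise Covariance

The lists of Lemma 1 use the eigenvectors of $\Sigma$. A machine cannot read these from its data, since it does not know the point $\theta^*$ at which the noise is defined. It can, however, minimize randomly reweighted versions of its empirical loss, as in the resampling method of Jin et al. (2001). Some of the reweightings nearly cancel the noise at $\theta^*$.

**Assumption 3.** Each $f$ is $\lambda$-strongly convex. The vector $\xi=\nabla f(\theta^*)$ satisfies $\mathbb E\langle v,\xi\rangle^4\le A\,(\mathbb E\langle v,\xi\rangle^2)^2$ for all $v$.

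The distributions used in Theorem 1 satisfy this with $A=3$, so the lower bound still applies.

**Lemma 2.** *Under Assumption 3, the conclusion of Lemma 1 holds for every $R\ge0$ with $n\ge C\kappa(R)^2$. The constants depend only on $\lambda$ and $A$. The rule depends on $\Sigma$ only through its parameters $r$, $M$ and $K$.*

**Theorem 3.** *There is a constant $C=C(\lambda,A)$ with the following property. Let $B\ge CdL$ and $n\ge C\log^2N$. There is an estimator, depending on $\Sigma$ only through $\operatorname{tr}\Sigma$, such that for every $P\in\mathcal P(\Sigma)$ satisfying Assumption 3,*
$$\|\hat\theta-\theta^*\|^2\ \le\ \frac Cn\Big[D_\Sigma\Big(\log\frac N{L^9}\Big)+\frac{L^8\operatorname{tr}\Sigma}{m}\Big]$$
*with probability at least $0.99$.*

Both results are proved in Appendix F.

## 6. Discussion

The one-shot error is governed by the spectrum of the gradient noise at the optimum. The ambient dimension enters only as the cost of transmitting one vector. Low-rank noise thus removes the curse of dimensionality, while a slowly decaying spectrum leaves only a logarithmic gain from federation.

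Several questions remain. Our bounds differ by $O(\log L)$ in the rate and by a power of $L$ in the centralized term. We have not determined the optimal dependence on $\lambda$, and our proof of Theorem 3 gives a constant exponential in a power of $1/\lambda$. For merely convex samples and small $n$, the term $\rho$ can dominate, and Theorem 1 does not match it. We also do not know what adaptation to $\Sigma$ costs when $n$ is smaller than the effective dimension.

# Appendices

## A. Preliminaries

We write $D$ for $D_\Sigma$. In Appendices B and D we rotate coordinates so that $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Constants $C$ may change from line to line. They are absolute in Appendices A and B, polynomial in $1/\lambda$ (and $C_0$) in Appendices C–E, and dependent on $\lambda$ and $A$ in Appendix F.

**Lemma 3 (Water-filling).** *The function $\kappa$ is nondecreasing. It is at least $1$, and at least the number of eigenvalues above $\gamma$. Moreover:*

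*(a) $D(R)\le e^{2s/\kappa(R)}D(R+s)$ for all $R,s\ge0$.*

*(b) Let $0\le R'\le R$. If $\kappa(R')\ge2$, then $e^{R'}D(R')\le e^RD(R)$. Otherwise $e^{R'}D(R')\le\operatorname{tr}\Sigma$.*

*Proof.* The first claims follow from $\kappa=\sum_j\min(1,\sigma_j^2/\gamma)$. When $k$ eigenvalues exceed $\gamma$, we have $dD/d\gamma=k$ and $dR/d\gamma=-k/(2\gamma)$. Hence $(\log D)'=-2/\kappa$ for $R>0$. Integrating gives (a). Part (b) follows because $R+\log D(R)$ has derivative $1-2/\kappa$. ∎

**Lemma 4 (Robust mean; Minsker, 2015, Corollary 4.1).** *Let $x\ge1$ and $H\ge Cx$. Given $H$ i.i.d. vectors in a Euclidean space with $\mathbb E\|Y\|^2\le s^2$, a geometric median of block means is within $Cs\sqrt{x/H}$ of $\mathbb EY$ with probability at least $1-e^{-x}$. The estimator does not depend on $s$.*

## B. Proof of Theorem 1

Put $R=\max\{1,\log(N\log8m)\}$. Let $\gamma$, $\kappa$ and $D$ take their values at $R$, and let $k=\#\{j:\sigma_j^2>\gamma\}$, so that $1\le k\le\kappa$. Lemma 3(a) gives $\operatorname{tr}\Sigma\le e^2D(1)$. It therefore suffices to prove the bounds $cD/n$ and $c\operatorname{tr}\Sigma/(mn)$ separately.

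### B.1 A family of hard distributions

Take disjoint sets of coordinates $I_0,I_1,\dots,I_T$. Each $I_b$ has a subset $I_b'$ of *noisy* coordinates, all with $\sigma_j>0$, and $I_0'=I_0$. Take positive numbers $\epsilon_b$ with
$$\sum_{b\ge1}\epsilon_b^2\le\epsilon_0^2\le1.$$
Let $V_b\subset\mathbb R^{I_b}$ be a $4\epsilon_b$-separated set of vectors that are supported on $I_b'$ and satisfy $|v_j|\le\sigma_j/\sqrt n$. These objects are chosen in B.3.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Its gradient and Hessian have norms bounded independently of the dimension.

For each $b\ge1$, $v_0\in V_0$ and $v_b\in V_b$, choose a sign vector $a_{b,v_0,v_b}\in\{\pm|I_b|^{-1/2}\}^{I_b}$. Writing $\theta_b$ for the restriction of $\theta$ to $I_b$, define
$$\phi_a(\theta)=c_0\sum_{b\ge1}\sum_{v_0,v_b}\chi\Big(\frac{\theta_0-v_0}{\epsilon_0}\Big)\chi\Big(\frac{\theta_b-v_b}{\epsilon_b}\Big)\,\epsilon_b\,\langle a_{b,v_0,v_b},\theta_b-v_b\rangle .$$
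If $I_0$ is empty, then $|V_0|=1$ and the first cutoff equals $1$.

At any point, at most one $v_0$ contributes, and at most one $v_b$ for each $b$. The contributing terms have the form $c_0\chi((\theta_0-v_0)/\epsilon_0)\sum_b\phi_b(\theta_b)$, where
$$|\phi_b|\le2\epsilon_b^2,\qquad \|\nabla\phi_b\|\le C\epsilon_b,\qquad \|\nabla^2\phi_b\|\le C.$$
The $\phi_b$ depend on disjoint coordinates. Hence, for a small absolute constant $c_0\le1/8$,
$$\|\nabla^2\phi_a\|\le Cc_0\bigg(\frac{\sum_{b\ge1}\epsilon_b^2}{\epsilon_0^2}+\frac{(\sum_{b\ge1}\epsilon_b^2)^{1/2}}{\epsilon_0}+1\bigg)\le\frac14 .$$

Let $v=(v_0,\dots,v_T)\in\prod_bV_b$, extended by zero to $\mathbb R^d$. A sample loss is
$$f(\theta)=\tfrac14\|\theta\|^2+\phi_a(\theta)-\langle\zeta,\theta\rangle .$$
The noisy coordinates $\zeta_j\in\{\pm\sigma_j\}$ are independent with means $v_j/2$. The other coordinates of $\zeta$ vanish.

The Hessian of $f$ lies between $I/4$ and $3I/4$. The gradient $\nabla F=(\theta-v)/2+\nabla\phi_a$ vanishes at the point with
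$$\theta^*_0=v_0,\qquad\theta^*_b=v_b-2c_0\epsilon_b\,a_{b,v_0,v_b}\quad(b\ge1)\tag{2}$$
and zeros elsewhere. In particular, $\|\theta^*\|\le3^{-1/2}+2c_0<1$.

Finally, $\nabla f(\theta^*)=\mathbb E\zeta-\zeta$ has independent coordinates, with variances at most $\sigma_j^2$ and kurtosis at most $3$. So Assumptions 1–3 hold with $A=3$.

### B.2 The information bound

**Lemma 5.** *Let $s_b=|I_0|+|I_b'|$, and suppose that*
$$|V_0|\,|V_b|\,|I_b|\ \ge\ 64\,d\,e^{R+s_b}\qquad\text{for all }b\ge1.\tag{3}$$
*Then for every estimator, some choice of $(a,v)$ gives $\|\hat\theta-\theta^*\|^2\ge\frac12c_0^2\sum_{b\ge1}\epsilon_b^2$ with probability at least $1/7$.*

*Proof.* Draw all signs in $a$ and all the $v_b$ independently and uniformly. For $j\in I_b$, guess the $j$th sign of $a_{b,v_0,v_b}$ to be the sign of the $j$th coordinate of $v-\hat\theta$. Let $E_b$ be the fraction of wrong guesses in block $b$. We show that $\mathbb EE_b\ge1/4$.

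Fix $b$ and write $z=(v_0,v_b)$. Let $Q_z$ be the law of one machine's noise on the coordinates $I_0\cup I_b'$. We bound $\Lambda=\sum_x\max_zQ_z(x)$, the normalizer introduced by Shtarkov (1987).

For one coordinate, let $p_\mu$ be the law of $n$ independent signs of mean $\mu$, where $|\mu|\le1/(2\sqrt n)$. Its Fisher information is $n/(1-\mu^2)$. By Cauchy–Schwarz,
$$\sum_x\max_\mu p_\mu(x)\le1+\int\sum_x|\partial_\mu p_\mu(x)|\,d\mu\le1+\frac2{\sqrt3}<e .$$
Hence $\Lambda\le e^{s_b}$. The probability distribution $\bar Q=\max_zQ_z/\Lambda$ satisfies $Q_z\le\Lambda\bar Q$ for every $z$.

For each machine, draw $\ell=\lceil\Lambda\log8m\rceil$ proposals from $\bar Q$, and record the message that the machine would send on each. Call this table $W$. It has $m\ell B$ bits.

Let $Z$ collect the proposals, the parameters and noise of the other blocks, and all coins of the protocol and of the simulation below. Then $Z$ is independent of the signs of block $b$.

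Given $(W,Z)$ and any $z$, accept each proposal $x$ with probability $Q_z(x)/(\Lambda\bar Q(x))$. Use the first accepted proposal of each machine. This reproduces the protocol at $z$, except with probability at most $m(1-1/\Lambda)^\ell\le1/8$.

Block $b$ has $|V_0||V_b||I_b|$ independent signs. Their mutual informations with $(W,Z)$ sum to at most $m\ell B\le2de^{R+s_b}$. By (3), the average is at most $1/32$. Pinsker's and Jensen's inequalities show that guesses based on $(W,Z)$ have average error probability at least $1/2-1/8$. Subtracting the simulation error gives $\mathbb EE_b\ge1/4$.

By (2), $\|\hat\theta-\theta^*\|^2\ge4c_0^2\sum_{b\ge1}\epsilon_b^2E_b$. The weighted average of the $E_b$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. The same then holds for some fixed $(a,v)$. ∎

### B.3 Proof of the $D/n$ bound

A ball of radius $\delta$ in $\mathbb R^s$ has volume at most $(2\pi e\delta^2/s)^{s/2}$. Choosing each $V_b$ maximal and comparing volumes gives
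$$|V_b|\ \ge\ \prod_{j\in I_b'}\frac{\sigma_j\sqrt{|I_b'|}}{12\,\epsilon_b\sqrt n}.\tag{4}$$
Let $\eta>0$ be a small absolute constant, and let $k'=\#\{j:\sigma_j^2\ge\gamma/32\}$.

**Case 1: $k'\ge\kappa/4$.** Take $I_0=\emptyset$, $T=1$, $I_1=\{1,\dots,d\}$ and $I_1'=\{1,\dots,k'\}$. Set $4\epsilon_0=4\epsilon_1=\eta\sqrt{k'\gamma/n}$, which is at most $1$ for small $\eta$.

By (4), $|V_1|\ge e^R(3\sqrt{32}\,\eta)^{-k'}$, so (3) holds for small $\eta$. Also $\epsilon_1^2\ge\eta^2D/(64n)$.

**Case 2: $k'<\kappa/4$.** Let $p=\lceil\kappa\rceil\le2\kappa$. The coordinates $j\le4p$ contribute at most $k'\gamma+4p\gamma/32\le D/2$ to $D$. Hence $d>4p$ and $\sum_{j>4p}\sigma_j^2\ge D/2$.

Let $T\ge1$ be the largest integer with $2^{T+1}p\le d$. Set
$$I_0=\{1,\dots,k\},\qquad I_b'=(2^{b-1}p,\,2^bp],\qquad p_b=2^{b-1}p,\qquad w_b=p_b\,\sigma^2_{2^bp}.$$
Form $I_b$ by adding to $I_b'$ a set of $2^{T-b}p$ coordinates from $(2^Tp,\,2^{T+1}p]$, with these sets disjoint. Then $|I_b|\ge2^{-b-2}d$. Since the eigenvalues decrease,
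$$\frac D8\le\frac14\sum_{j>4p}\sigma_j^2\le\sum_{b=1}^Tw_b\le\sum_{j>p}\sigma_j^2\le D .$$

Discard the blocks with $w_b=0$. Put $4\epsilon_b=\eta\sqrt{w_b/n}$ and $4\epsilon_0=\eta\sqrt{D/n}$. For $\eta\le1/3$, (4) gives
$$|V_b|\ge(3\eta)^{-p_b},\qquad|V_0|\ge e^R(k/\kappa)^{k/2}\ge e^{R-\kappa}.$$
We have $\kappa\le p_b$, $s_b\le2p_b$ and $2^{b+2}\le8^{p_b}$. So (3) holds for small $\eta$. Also $\sum_{b\ge1}\epsilon_b^2\ge\eta^2D/(128n)$.

In both cases, Lemma 5 gives the bound $cD/n$.

### B.4 Proof of the $\operatorname{tr}\Sigma/(mn)$ bound

This is the standard Assouad argument. Take $f(\theta)=\frac14\|\theta\|^2-\langle\zeta,\theta\rangle$, where the $\zeta_j\in\{\pm\sigma_j\}$ are independent with means $a_j\sigma_j/(4\sqrt{mn})$, and the $a_j$ are uniform signs. Then $\theta_j^*=a_j\sigma_j/(2\sqrt{mn})$.

Flipping $a_j$ changes the law of all $mn$ samples by Kullback–Leibler divergence at most $1/4$. So any guess of $a_j$ is wrong with probability at least $1/4$. A wrong sign of $\hat\theta_j$ costs at least $\sigma_j^2/(4mn)$. The last step in the proof of Lemma 5 completes the argument. ∎

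## C. Proof of Proposition 1

Note that $t+1\le L$ and $r_t\ge\sqrt{\operatorname{tr}\Sigma/(mn)}\ge e^{-L}$.

**Packet length.** Before rounding, the points of $X$ in a packet are within $10r_l$ of the anchor. The points of $X'$ in a packet are within $14r_{l-1}$ of one another. So a packet has at most $K$ points from each list. The level-$l$ net can be chosen with at most $(3+2/r_l)^d$ points.

Let $\delta=r_t/(CL)$. A gradient vector $y$ is sent as $0$ if $\|y\|>1/\delta$. Otherwise it is sent as the nearest point of a $\delta$-net of that ball, where the net contains $0$. Each point and each vector thus costs at most $CdL$ bits. Quantization at most doubles $\|y\|$, and it changes the mean by at most $\delta(1+\mathbb E\|y\|^2)$.

**The answers telescope.** Condition on the first half of the machines, and fix a candidate $\theta$. Let $\nu_l$ be the law of $x_l(\theta)$ given that it exists. If existence has probability zero at some level, then $\theta$ almost surely does not qualify. Put $g_l=\int\nabla F\,d\nu_l$ and $g_{-1}=0$.

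Given any lists in which the required points exist, a level-$l$ machine answers with probability exactly $\min(1,J/M_l)$. Its three parts are independent. Hence, given that it answers, its two points have laws $\nu_l$ and $\nu_{l-1}$ and are independent of $\hat F$.

The level-$l$ answers are therefore i.i.d. with mean $g_l-g_{l-1}$ before quantization. These means sum to $g_t$, and $\|g_t-\nabla F(\theta)\|\le4r_t$.

**Accuracy.** For $l\ge1$, an answer has norm at most $12r_l$. For $l=0$, its root mean square is at most $\sqrt{\operatorname{tr}\Sigma/n_0}+4r_0+\|\theta-\theta^*\|$. In both cases the root mean square is at most
$$s_l=2^{-l}\big(12r_0+\|\theta-\theta^*\|\big)\le C.$$
For a suitable constant in $\delta$, the quantization biases sum to at most $r_t$.

Apply Lemma 4 with $x=10L$. For a suitable constant in $H_l$, the level-$l$ robust mean errs by at most $\lambda2^{l-t}s_l/(2L)$, except with probability $e^{-10L}$. These errors sum to at most $6r_t+\frac\lambda2\|\theta-\theta^*\|$.

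There are at most $N$ candidates and $L$ levels. So, except with probability $e^{-8L}$, every qualified candidate satisfies
$$\|\hat g(\theta)-\nabla F(\theta)\|\le11r_t+\tfrac\lambda2\|\theta-\theta^*\| .\tag{5}$$
Since $\|\nabla F(\theta)\|\ge\lambda\|\theta-\theta^*\|$, it follows that
$$\tfrac\lambda2\|\theta-\theta^*\|\le U(\theta).\tag{6}$$
Neither inequality uses (1) or the success probabilities $q_l$.

**A good candidate qualifies.** Each machine in the first half supplies a candidate within $2r_t$ of $\theta^*$ with probability at least $q_t\min(1,J/M_t)/L$. By (1), such a candidate exists with probability at least $0.999$. Fix one and call it $\theta$.

A rounded level-$l$ list has a point within $2r_l$ of $\theta^*$ with probability at least $q_l$, and in that case $x_l(\theta)$ exists. By (1), with $C_3$ large, the expected number of level-$l$ answers is at least $2H_l$. The Chernoff bound and a union bound over levels show that $\theta$ qualifies with probability at least $0.999$.

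By (5), $U(\theta)\le25r_t$. The output has no larger value of $U$, so (6) gives $\|\hat\theta-\theta^*\|\le50r_t/\lambda$. ∎

## D. Proof of Lemma 1

**Claim 1.** *For each $0\le k\le d$ and each fixed $u\in\mathbb R^k$, one can compute from $n_0$ samples a point $\hat x(u)$ whose first $k$ coordinates equal $u$, such that*
$$\mathbb E\|\hat x(u)-\theta^*\|^2\le C\|u-\theta^*_{\le k}\|^2+\frac Cn\Big(\sum_{j>k}\sigma_j^2+\rho\Big).$$

*Proof.* Let $x_u$ minimize $F$ on the slice $\{x:x_{\le k}=u\}$. Comparing $F(x_u)$ with $F(u,\theta^*_{>k})$ gives $\lambda\|x_u-\theta^*\|^2\le\|u-\theta^*_{\le k}\|^2$.

Let $\Pi$ project onto the last $d-k$ coordinates. Then $\Pi\nabla f(x_u)$ has mean zero, and its second moment satisfies
$$\tau^2\le2\sum_{j>k}\sigma_j^2+2\|x_u-\theta^*\|^2 .$$
If every $f$ is $\lambda$-strongly convex, take the empirical minimizer on the slice. Its mean squared distance from $x_u$ is at most $\tau^2/(\lambda^2n_0)$, which proves the claim with $\rho=0$.

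Otherwise, run $x\leftarrow x-\eta\,\Pi\nabla f(x)$ from $(u,0)$ with one sample per step, using a two-phase schedule as in Stich (2019). Co-coercivity of $\nabla f$ gives
$$\mathbb E\|\Pi\nabla f(x)\|^2\le2\langle\nabla F(x)-\nabla F(x_u),x-x_u\rangle+2\tau^2 .$$
So for $\eta\le1/2$, the mean squared distances $e_s$ from $x_u$ satisfy $e_{s+1}\le(1-\lambda\eta)e_s+2\eta^2\tau^2$.

Use $\eta=1/2$ for the first $\lceil n_0/2\rceil$ steps. The error is then at most $e'=\rho(1+\|x_u-\theta^*\|)^2+\tau^2/\lambda$. Restart the count at $s=0$, and use $\eta_s=2/(\lambda(s+s_0))$ with $s_0=4/\lambda$. Induction gives
$$e_s\le\frac{\max(s_0e',\,8\tau^2/\lambda^2)}{s+s_0}.$$
At the last step $s+s_0\ge n/10$, and the claim follows. ∎

Now let $\gamma,\kappa,D$ take their values at $R$. Put $k=\#\{j:\sigma_j^2>\gamma\}\le\kappa$ and $h=\sqrt{\gamma/n}$. Divide $\{1,\dots,k\}$ into the blocks
$$I_b=\{j:4^{b-1}\gamma<\sigma_j^2\le4^b\gamma\},\qquad b\ge1 .$$
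For $u\in h\mathbb Z^k$, let $u^b$ consist of the coordinates of $u$ that precede $I_b$. Computing every $\hat x$ from the same samples, define
$$S(u)=\sum_{b}\frac{\|u_{I_b}-\hat x(u^b)_{I_b}\|^2}{\beta^24^bh^2},$$
where $\beta\ge1$ is chosen below. The list is $\{\hat x(u):S(u)\le4\kappa\}$, ordered lexicographically in $u$.

**Success probability.** Let $u^*$ be a grid point nearest to $\theta^*_{\le k}$, so that $\|u^*-\theta^*_{\le k}\|^2\le D/n$. This point is deterministic, so Claim 1 applies to each of its prefixes. Using $\rho\le D$,
$$\mathbb ES(u^*)\le\frac C{\beta^2}\sum_{b\ge1}\frac1{4^b\gamma}\Big(D+\sum_{j:\,\sigma_j^2\le4^b\gamma}\sigma_j^2\Big)\le\frac C{\beta^2}\Big(\frac\kappa3+\frac43\sum_j\min\Big(1,\frac{\sigma_j^2}\gamma\Big)\Big).$$
The last sum equals $\kappa$. Choose $\beta$ so that $\mathbb ES(u^*)\le\kappa$.

Then $\hat x(u^*)$ is in the list with probability at least $3/4$. By Claim 1, for a suitable $C_0$, it is within $r=C_0\sqrt{D/n}$ of $\theta^*$ with probability at least $3/4$. Both events hold with probability at least $1/2$.

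**Size.** For all real $y$ and all $s>0$,
$$\sum_{z\in\mathbb Z}e^{-(z-y)^2/s^2}\le1+\sqrt\pi\,s.\tag{7}$$
Sum over the coordinates of $u$ from last to first, and use $2^b<2\sigma_j/\sqrt\gamma$ for $j\in I_b$. This gives $\sum_ue^{-S(u)}\le(6\beta)^ke^R$. The list therefore has at most $e^{4\kappa}(6\beta)^ke^R$ points.

**Multiplicity.** Distinct list points have distinct $u$, and $14r=14C_0\sqrt\kappa\,h$. By (7) with $s=14C_0$, a ball of this radius contains at most $e^\kappa(1+14\sqrt\pi\,C_0)^k$ points of $h\mathbb Z^k$. Since $k\le\kappa$, the lemma follows. ∎

## E. Proof of Theorem 2

Take $C_1$ to be an integer, at least $3$. Define $R_l\ge0$ by $D(R_l)=4^{-l}\operatorname{tr}\Sigma$, and put $\kappa_l=\kappa(R_l)$. Then $r_l=C_0\sqrt{D(R_l)/n}$.

For a large constant $C_4$, let $t\ge0$ be the largest integer such that
$$C_4L^5C_1^{4\kappa_t}e^{R_t}\le N,\qquad C_4L^44^t\le m,\qquad D(R_t)\ge\rho .\tag{8}$$
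If there is no such integer, put $t=-1$.

One of these conditions fails at $t+1$. If it is the first, apply Lemma 3(a) with $s=\kappa_{t+1}\log(C_4C_1^4)$. In every case,
$$D(R_{t+1})\le C\Big[D\Big(\log\frac N{L^5}\Big)+\frac{L^4\operatorname{tr}\Sigma}m+\rho\Big].\tag{9}$$

If $t=-1$, each machine sends the estimate of Claim 1 with $k=0$, projected onto the unit ball and rounded to accuracy $\sqrt{\operatorname{tr}\Sigma/n}$. The server outputs one of these. Markov's inequality and (9) give the theorem. Assume from now on that $t\ge0$.

**The schedule.** Let $\bar\kappa=\lceil\kappa_t\rceil$ and $\bar R=\lceil R_t\rceil$. Let $l^*$ be the number of levels $l\le t$ with $\kappa_l<2$. Set
$$(K_l,M_l)=\begin{cases}\big(C_1^2,\ C_1^24^l\big),&l<l^*,\\[2pt] \big(C_1^{\bar\kappa},\ \lceil C_1^{\bar\kappa}e^{\bar R}4^{l-t}\rceil\big),&l\ge l^*.\end{cases}\tag{10}$$
By Lemma 3(b), $e^{R_l}\le4^l$ in the first case and $1\le e^{R_l}\le e^{R_t}4^{l-t}$ in the second. So Lemma 1 supplies $(r_l,M_l,K_l,1/2)$-list rules.

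**Fitting the budget.** Let $K=\max_lK_l$ and $J_0=\lfloor B/(C_2dL)\rfloor\ge1$. If $J_0\ge K$, use these rules with $J=\lfloor J_0/K\rfloor$.

If $J_0<K$, we thin the lists. Join two list points when they are within $14r_l$. This graph has degree less than $K_l$, so it has a proper coloring with $K_l$ colors. Keeping a uniformly random color class gives an $(r_l,M_l,1,1/(2K_l))$-list rule. Use these rules with $J=1$.

In both cases the message fits in $B$ bits, and
$$mJ\ge\max\Big(m,\ \frac N{4C_2LK}\Big).\tag{11}$$

**Checking (1).** If $J\ge M_l$, the lists were not thinned, and (1) follows from the second condition in (8). Otherwise, since $q_lq_{l-1}\ge1/(4K_l^2)$, it suffices to show that
$$mJ\ge4C_3L^4K_l^2M_l4^{t-l}.$$
For $l<l^*$, the right side is at most $CL^44^t$. For $l\ge l^*$, it is at most $CL^4C_1^{3\kappa_t}e^{R_t}$, and $K\le C_1^{\kappa_t+1}$. Both cases follow from (8) and (11) when $C_4$ is large.

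Proposition 1 now gives $\|\hat\theta-\theta^*\|^2\le CD(R_{t+1})/n$ with probability at least $0.99$. Inequality (9) completes the proof. ∎

## F. Proofs of Lemma 2 and Theorem 3

### F.1 Proof of Lemma 2

Let $f_1,\dots,f_{n_0}$ be the samples, and put $\tau=\lambda/8$. A *draw* takes $s\sim\mathcal N(0,I_{n_0})$ and is void if $\|s\|>4\sqrt{n_0}$. Otherwise it returns the minimizer $x(s)$ of
$$F_s=\frac1{n_0}\sum_i(1+\tau s_i)f_i .$$
In that case $\tau\|s\|_1/n_0\le\lambda/2$, so $F_s$ is $\lambda/2$-strongly convex with a $2$-Lipschitz gradient.

The rule makes $M$ independent draws. It keeps a non-void draw if fewer than $K$ earlier draws lie within $28r$ of it. The kept points within $14r$ of any given point are within $28r$ of one another, so there are at most $K$ of them.

It remains to bound the success probability. The argument uses the link between Gaussian small balls and random codebooks (Dereich et al., 2003).

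Let $\Xi$ be the matrix with columns $\nabla f_i(\theta^*)/\sqrt{n_0\gamma}$, and let $h=\sqrt{\gamma/n_0}$. Since $\nabla F_s(\theta^*)=h\,\Xi(\mathbf 1+\tau s)$, a non-void draw satisfies
$$\frac h2\|\Xi(\mathbf 1+\tau s)\|\le\|x(s)-\theta^*\|\le\frac{2h}\lambda\|\Xi(\mathbf 1+\tau s)\| .\tag{12}$$

**A good event for the data.** Put $\hat G=\Xi\Xi^T$, $G=\mathbb E\hat G\preceq\Sigma/\gamma$, $W=(I+G)^{-1}$ and $y=\Xi\mathbf 1$. Monotonicity of eigenvalues gives
$$\operatorname{tr}(WG)\le\kappa,\qquad\tfrac12\log\det(I+G)\le R+\kappa/2 .$$
We also have $\mathbb Eyy^T=G$. Assumption 3 and Cauchy–Schwarz give
$$\mathbb E\|W^{1/2}(\hat G-G)W^{1/2}\|_F^2\le\frac{\mathbb E\|W^{1/2}\xi\|^4}{\gamma^2n_0}\le\frac{A\kappa^2}{n_0}.$$
If $n_0\ge40A\kappa^2$, Markov's inequality shows that, with probability at least $0.8$,
$$I+\hat G\succeq\tfrac12(I+G),\qquad\operatorname{tr}(W\hat G)\le20\kappa,\qquad y^TWy\le20\kappa .$$

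Fix such data. Put $\Phi=\frac12\log\det(I+\hat G)$ and $z_0=-\Xi^T(I+\hat G)^{-1}y$. Concavity of $\log\det$ gives $\Phi\le R+11\kappa$. Moreover,
$$\operatorname{tr}\big(\hat G(I+\hat G)^{-1}\big)\le40\kappa,\qquad\|z_0\|^2+\|\Xi(\mathbf 1+z_0)\|^2=y^T(I+\hat G)^{-1}y\le40\kappa .$$

**Probability of a close draw.** Consider the symmetric set
$$E=\{z:\|z\|^2\le4n_0,\ \|\Xi z\|^2\le160\kappa\}.$$
By Markov's inequality, $E$ has probability at least $1/2$ under $\mathcal N(0,(I+\Xi^T\Xi)^{-1})$. The standard Gaussian has density $e^{-\Phi+\|\Xi z\|^2/2}$ with respect to that law. So it gives $E$ probability at least $e^{-\Phi}/2$.

Averaging the shifted Gaussian density over $z$ and $-z$ gives
$$\Pr(s\in z_0/\tau+E)\ge\tfrac12\exp\big(-\Phi-\|z_0\|^2/(2\tau^2)\big)\ge e^{-\Phi-C\kappa}.$$
On this event the draw is not void, provided $n_0\ge10\kappa/\tau^2$, and $\|\Xi(\mathbf 1+\tau s)\|\le8\sqrt\kappa$. By (12), for a suitable $C_0$, a draw lies within $r=C_0\sqrt{\gamma\kappa/n}$ of $\theta^*$ with probability $p_1\ge e^{-\Phi-C\kappa}$.

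**Crowding.** Let $p_2$ be the probability that a draw lies within $29r$ of $\theta^*$. Shifting a centered Gaussian cannot increase the probability of a symmetric convex set (Anderson, 1955). Together with (12), this gives
$$p_2\le\Pr(\|\Xi s\|^2\le C\kappa)\le e^{C\kappa}\,\mathbb Ee^{-\|\Xi s\|^2/2}=e^{-\Phi+C\kappa}.$$

For large $C_1$ we therefore have $Mp_1\ge3$ and $K\ge10p_2/p_1$. With probability at least $0.9$, one of the $M$ draws is within $r$ of $\theta^*$. Before the first such draw, the expected number of draws within $29r$ of $\theta^*$ is at most $p_2/p_1$. So that draw is discarded with probability at most $0.1$. The overall success probability is at least $0.8\cdot0.8>1/2$. ∎

### F.2 Proof of Theorem 3

The radii $r_l$ depend only on $\operatorname{tr}\Sigma$. With the rules of Lemma 2, the rest of the construction in Appendix E is determined by the four integers $(t,l^*,\bar\kappa,\bar R)$ in (10).

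Consider all such quadruples with entries in $[0,L]$ and $4^t\le m$. There are at most $16L^4$ of them. Each machine chooses one uniformly, names it in its message, and follows it. The name costs $O(\log L)$ bits, which we absorb into $C_2$. The server treats each schedule separately and outputs the qualified candidate with the smallest $U$ over all schedules.

There are still at most $N$ candidates in total. The proof of (5) and (6) does not require the lists to succeed. Hence these inequalities hold for all schedules at once, except with probability $e^{-8L}$.

For the true $\Sigma$, define $t$ by (8) with $\rho=0$ and with the right sides $N$ and $m$ divided by $16L^4$. Whether $t=-1$ does not depend on the unknown spectrum, because $R_0=0$ and $\kappa_0=1$. In that case the server outputs one rounded local empirical minimizer.

Otherwise $\kappa_t\le\log N$ and $R_t\le\log N$. So Lemma 2 applies at every level, and the corresponding quadruple is among those considered. A machine chooses it with probability at least $1/(16L^4)$, and the modified conditions (8) compensate for this factor in (1).

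The last part of Appendix C then gives a qualified candidate with $U\le25r_t$. By (6), the output is within $50r_t/\lambda$ of $\theta^*$ with probability at least $0.99$. Finally, (9) holds with $L^9$ and $L^8$ in place of $L^5$ and $L^4$, which proves the theorem. ∎
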